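# The Price of Fixing the Feature Map in Structured Ranking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A max-margin ranker needs a joint feature map, and one minus its average slack certifies its training accuracy. Suppose that some feature map, chosen with hindsight, certifies accuracy $\varepsilon$. How much accuracy can a map fixed in advance guarantee? We study this worst-case question for linear scoring, binary relevance, and queries with fixed numbers of good and bad documents. For a class of criteria that includes AUC, MAP, MRR and NDCG, we prove a guarantee for a two-parameter feature map with a linear-time argmax, and a nearly matching limit for every convex loss on the scores. For MRR we find the best guarantee exactly. For small $\varepsilon$ and sufficiently long lists, it is $\Theta(\varepsilon^2)$ for AUC and, when good documents are rare, $\Theta(\varepsilon^3)$ for MAP. The standard feature maps can be driven to the worst possible ranking even when $\varepsilon$ is close to 1. For MRR and NDCG with a cutoff, we also characterize the training sets on which every symmetric feature map returns the zero model.

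**Keywords:** Structured learning to rank, feature map design, convex surrogates.

## 1. INTRODUCTION

Structured learning [2] replaces a ranking loss by a convex upper bound, whose shape is set by a feature map $\phi(x,y)$. Chakrabarti, Khanna, Sawant and Bhattacharyya [1] compared three such maps, $\phi_{\rm po}$, $\phi_{\rm mrr}$ and $\phi_{\rm dorm}$. For MAP and NDCG, their training objective barely moved from its value at $w=0$. They attributed this to a mismatch between map and loss, and called for maps designed for each loss.

That proposal raises a prior question: *does a ranking loss have a best feature map at all?* In binary classification the answer is yes. Every convex upper bound on the 0/1 loss lies above a rescaled hinge or a trivial constant, so hindsight in choosing the bound gains nothing. We show that ranking is different, and we measure the difference.

### 1.1 Existing results

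**Structured rankers** were developed for AUC [3], MAP [4], and NDCG and MRR [1, 5]. Later work accelerated their argmax step [7]. Do *et al.* [6] met the zero model when training for NDCG, and turned to non-convex bounds.

**Tighter convex bounds** for precision at $k$ were given by Kar, Narasimhan and Jain [8]. Their "avg" surrogate compares the mean of the highest bad scores with the mean of the lowest good scores, and our map is built from this statistic. They order three particular surrogates by tightness, whereas we compare against all symmetric convex bounds. Adam *et al.* [9] give a sufficient condition for four particular single-list methods to return $w=0$.

**Limits of convex losses** are known in two forms. Calauzènes *et al.* [10] rule out calibrated convex surrogates for average precision and expected reciprocal rank. That is a qualitative comparison with the Bayes ranking. Ben-David *et al.* [11] show that the hinge is essentially optimal for classification against a margin benchmark. Our question is modeled on theirs. Our hard instances mix examples of different magnitudes, as in [11, 12]. The duality step in Fact 3.3 is the one behind buffered probabilities [13].

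### 1.2 Our contributions

Let $\Psi(\varepsilon)$ be the best training accuracy that one convex loss, weakly regularized, guarantees on all data where hindsight certifies $\varepsilon$. The loss may depend on $\varepsilon$, on the criterion, and on the numbers $P$ and $N$ of good and bad documents per query. Section 2 gives the definitions.

Our first contribution is SVMcorner, a structured ranker with a guarantee relative to every symmetric convex bound (Section 3.2).

Our second contribution is a limit on the accuracy of the model trained with *any* convex loss on the scores, whether or not that loss is an upper bound (Section 3.3). The guarantee and the limit agree up to a factor of 4 in $\varepsilon$, a factor of 2 in value, and the value of the worst ranking (Section 3.4). Figure 1 lists the consequences.

| Criterion | Conditions | $\Psi$ |
|---|---|---|
| MRR@$k$ | $N\ge k$, $0<\varepsilon<1$ | $\max\{\varepsilon/k,\ \max_{1\le J<k}((J+1)\varepsilon-1)/J^2\}$ |
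| AUC | $\varepsilon\le 1/4$, $P,N\ge4/\varepsilon$ | $\Theta(\varepsilon^2)$ |
| NDCG@$k$ | $\mathrm{const}/\sqrt k\le\varepsilon\le1/4$, $P,N\ge k$ | $\Theta(\varepsilon^2)$ |
| MAP | $\varepsilon\le1/4$, $P\ge4/\varepsilon$, $N\ge P/\varepsilon^3$ | $\Theta(\varepsilon^3)$ |
| AUC, MAP | $\varepsilon=1-\eta$, $\eta\le1/16$, $N\ge P\ge1/\sqrt\eta$ | $1-\tilde\Theta(\sqrt\eta)$ |

*Figure 1: The best guarantee of a fixed convex loss. The tilde hides powers of $\log(1/\eta)$.*

Our third contribution concerns the observations of [1]. The maps studied there have only the trivial guarantee when $\varepsilon<1-1/P$ (Section 4.1). Yet there are Gaussian data on which no symmetric map rescues training for MRR@$k$ or NDCG@$k$, while training for AUC makes both nearly perfect (Section 4.5).

## 2. BACKGROUND

### 2.1 Ranking criteria

Every query has $P\ge1$ good and $N\ge1$ bad documents. In a ranking $y$, let $j_r$ be the number of bad documents ahead of the $r$th good one. A *criterion* has the form
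$$V(y)=\sum_{r=1}^P f_r(j_r),\qquad f_r\ge0\text{ non-increasing},\qquad \sum_r f_r(0)=1.$$
This class is closed under averaging and contains:

- **AUC:** $f_r(j)=(1-j/N)/P$.
- **MAP:** $f_r(j)=r/(P(r+j))$.
- **MRR@$k$:** $f_1(j)=1/(1+j)$ for $j<k$, and all other values are zero.
- **NDCG@$k$:** $f_r(j)=D(r+j)/\sum_{t\le P}D(t)$, where $D(1)=1$, $D(t)=1/\log_2t$ for $2\le t\le k$, and $D(t)=0$ for $t>k$.

With a cutoff we assume $N\ge k$. The worst ranking has value $V_0=\sum_rf_r(N)$. This is at most $P/(P+N)$ for MAP, and zero for the other three.

For a score vector $s\in\mathbb R^{P+N}$, let $V(s)$ be the value of sorting by $s$, with ties broken against good documents. The vector $z$ is 1 on good documents and 0 on bad ones.

### 2.2 Feature maps and certificates

We consider maps that combine document vectors linearly, with coefficients determined by $y$ and the labels. Thus $w^\top(\phi(x,y)-\phi(x,y^*))=\langle u_y,s\rangle$, where $y^*$ is an ideal ranking and $s$ holds the scores $w^\top x_i$. The map is *valid* if $\langle u_y,s\rangle\ge0$ whenever $y$ sorts $s$. Its slack
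$$\xi(s)=\max_y\,[\,1-V(y)+\langle u_y,s\rangle\,]$$
is then a convex upper bound on $1-V(s)$. The three maps in [1] are valid.

A function of $s$ is *symmetric* if it is unchanged by permuting the good documents, or the bad ones. This prevents a map chosen with hindsight from memorizing document names. A *certificate* is a symmetric concave function $U:\mathbb R^{P+N}\to\mathbb R$ with $U\le V$.

**Fact 2.1.** *For every certificate $U$ there is a valid map with symmetric slack such that $U\le1-\xi$.*

*Proof.* Let $K_y$ be the closed cone of score vectors sorted by $y$. On it, $U\le V(y)$. Separate the open convex set $\{(s,a):a<U(s)\}$ from $K_y\times[V(y),\infty)$. Since $U$ is finite, the hyperplane is not vertical. It gives $u_y$ with $\langle u_y,s\rangle\ge0$ on $K_y$ and $U(s)\le V(y)-\langle u_y,s\rangle$ everywhere. Take $u_y=0$ when $V(y)=1$. Choose $u_y$ for one ranking with each good/bad pattern, and permute it for the others. □

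So designing feature maps is as general as designing convex upper bounds.

### 2.3 The design problem

A training set $\mathcal D$ is a finite weighted set of queries, with any number of features. We write $\mathbb E$ for the average over queries and $s_w$ for the scores under $w$. The accuracy certifiable with hindsight is
$$G(\mathcal D)=\sup_{U,\,w}\ \mathbb E\,U(s_w),$$
where $U$ ranges over certificates.

A *surrogate* is any convex $L:\mathbb R^{P+N}\to[0,\infty)$. It need not be symmetric or bound anything. It trains the model
$$w_C=\arg\min_w\ \tfrac12\|w\|^2+C\,\mathbb E\,L(s_w).\tag{1}$$
Its *guarantee*, and the best guarantee, are
$$\Gamma_L(\varepsilon)=\inf_{\mathcal D:\,G(\mathcal D)\ge\varepsilon}\ \liminf_{C\to\infty}\mathbb E\,V(s_{w_C}),\qquad \Psi(\varepsilon)=\sup_L\Gamma_L(\varepsilon).$$
As $C\to\infty$, $\mathbb E\,L(s_{w_C})$ tends to its infimum over $w$. Hence, if $1-L$ is a certificate,
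$$\liminf_{C\to\infty}\mathbb E\,V(s_{w_C})\ \ge\ \sup_w\mathbb E[1-L(s_w)].\tag{2}$$

## 3. ALGORITHMS AND ANALYSIS

### 3.1 Feature map design

A *corner* is a pair $c=(J,M)$ with $1\le J\le N$ and $1\le M\le P$. Define the symmetric convex function
$$\ell_c(s)=(\text{mean of the $J$ highest bad scores})-(\text{mean of the $M$ lowest good scores}).$$
Let $v(i,j)$ be the value of the ranking with $j$ bad documents, then $i$ good ones, then the other bad ones, then the other good ones. Put $a(i)=v(i,0)$ and $b(j)=v(P,j)$.

Call $(i,j)$ *feasible* for $c$ if $j/J+(P-i)/M<1$. Define
$$\kappa(c)=\min_{(i,j)\text{ feasible}}v(i,j),\qquad h(c)=\sum_{r\le P-M}f_r(0)+\sum_{r>P-M}f_r(J).$$
Directly from the definitions,
$$\kappa(1,M)=a(P-M+1),\qquad\kappa(J,1)=b(J-1),\qquad h(c)\le a(P-M)+b(J).\tag{3}$$

The next two facts explain these numbers. A negative $\ell_c$ ensures accuracy $\kappa(c)$. A non-negative $\ell_c$, even on average, prevents any certificate from exceeding $h(c)$.

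**Fact 3.1.** *If $\ell_c(s)<0$, then $V(s)\ge\kappa(c)$.*

*Proof.* Let $i(\theta)$ and $j(\theta)$ count the good and bad scores that are at least $\theta$. A difference of means is the integral of the difference of survival functions, so
$$\ell_c(s)=\int_{-\infty}^{\infty}\Big[\frac{\min\{j(\theta),J\}}J+\frac{\min\{P-i(\theta),M\}}M-1\Big]d\theta .$$
At some $\theta$ the integrand is negative, and there $(i(\theta),j(\theta))$ is feasible. Each of the top $i(\theta)$ good documents has at most $j(\theta)$ bad ones ahead of it. Thus $V(s)\ge v(i(\theta),j(\theta))$. □

**Fact 3.2 (Pooling).** *Let $U$ be a certificate. Give each query a weight $g\in[0,1]$. If $\mathbb E[g\,\ell_c(s)]\ge0$, then*
$$\mathbb E\,U(s)\le1-(1-h(c))\,\mathbb E g.$$

*Proof.* Assume $\mathbb Eg>0$. By symmetry we may list the scores of every query in decreasing order within each class. On such vectors $\ell_c$ is linear, so $m=\mathbb E[gs]/\mathbb Eg$ has $\ell_c(m)\ge0$.

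Form $m'$ by replacing the $J$ highest bad entries of $m$ by their mean, and the $M$ lowest good entries by theirs. In $m'$, at least $M$ good documents are behind $J$ bad ones, so $V(m')\le h(c)$. Also, $m'$ is an average of within-class permutations of $m$. Concavity and symmetry give
$$\mathbb E[gU(s)]/\mathbb Eg\le U(m)\le U(m')\le h(c).$$
On the remaining weight use $U\le1$. □

### 3.2 New algorithm SVMcorner

For a corner $c$, let $\phi_c(x,y)=0$ if $V(y)\ge\kappa(c)$. Otherwise let
$$\phi_c(x,y)=\kappa(c)\Big[\frac1J\sum_{\text{first $J$ bad in }y}x_b-\frac1M\sum_{\text{last $M$ good in }y}x_g\Big].$$
This map is valid by Fact 3.1. SVMcorner is the structured SVM that uses it.

The argmax step has only two candidates. One is a fixed ranking of value $\kappa(c)$. The other puts all bad documents ahead of all good ones, beginning with the $J$ highest bad scores and ending with the $M$ lowest good scores. Selection finds it in $O(P+N)$ time.

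If $\kappa(c)>V_0$, the slack is therefore
$$\xi(s)=\max\{1-\kappa(c),\ 1-V_0+\kappa(c)\,\ell_c(s)\}.\tag{4}$$
Otherwise it is the constant $1-\kappa(c)$. In both cases $1-\xi\ge\kappa(c)\min\{1,-\ell_c\}$.

**Fact 3.3.** *If $h(c)<1$, then on every training set SVMcorner satisfies*
$$\liminf_{C\to\infty}\mathbb E\,V(s_{w_C})\ \ge\ \kappa(c)\,\frac{G(\mathcal D)-h(c)}{1-h(c)}.$$

*Proof.* Fix $w$ and a certificate $U$. Put $Z=\ell_c(s_w)$ and $S=\sup_{t\ge0}\mathbb E\min\{1,-tZ\}$. By linear programming duality,
$$1-S=\inf_{t\ge0}\mathbb E(1+tZ)_+=\max\{\mathbb Eg:\ 0\le g\le1,\ \mathbb E[gZ]\ge0\}.$$
Fact 3.2 gives $\mathbb E\,U(s_w)\le h(c)+(1-h(c))S$. By (2), applied to the models $tw$, the limiting accuracy is at least $\kappa(c)S$. Take the supremum over $U$ and $w$. □

### 3.3 Hard training sets for a given surrogate

Fix a surrogate $L$. Call a vector $s$ *costly* if $L(ts)\to\infty$ as $t\to\infty$, and *free* otherwise. If $s$ is free, then $t\mapsto L(s_0+ts)$ is non-increasing for every $s_0$ [14, Theorem 8.6]. In particular, sums of free vectors are free.

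Both kinds of vector can be exploited. A costly one lets a rare query suppress a useful feature. A free one lets a decoy feature damage the ranking at no cost to the learner.

**Fact 3.4.** *Let $q\in[0,1]$ and $\delta,C_0>0$. Let $s^{\rm f}$ be free, with no tie between a good and a bad score (it is not needed if $q=1$). Suppose that either*

- *$s^{\rm c}$ is costly, $\ell_c(s^{\rm c})<0$ for a corner $c$, and $\rho=\kappa(c)$; or*
- *$s^{\rm c}=-z$ and $\rho=0$.*

*Then there is a training set with at most two features such that $G\ge1-q+q\rho-\delta$ and, for all $C\ge C_0$,*
$$\mathbb E\,V(s_{w_C})\le(1-q)V(s^{\rm f})+qV_0+\delta .$$

*Proof.* Let $\psi(t)=L(tz)$. If its right derivative at 0 is non-negative, use one query with the single feature $z$. Then $G=1$ and $w_C\le0$, so the accuracy is $V_0$.

Otherwise there are $\lambda,t_0>0$ such that the right derivative of $\psi$ is at most $-\lambda$ on $(-\infty,t_0]$. In particular, $-z$ is costly. Fix $0<p\le\min\{\delta,1\}/3$. Use the following four queries, with positive constants $\gamma,T,A,B$ chosen below in that order.

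| Weight | Feature 1 | Feature 2 |
|---|---|---|
| $(1-2p)(1-q)$ | $Az$ | $Bs^{\rm f}$ |
| $(1-2p)q$ | $z$ | $-\gamma z$ |
| $p$ | $Ts^{\rm c}$ | $0$ |
| $p$ | $0$ | $z$ |

*The trained model.* Write $w_C=(w_1,w_2)$. Comparison with $w=0$ gives $\mathbb E\,L\le L(0)$. The third query then forces $w_1T\le K_1$. If $q>0$, the second forces $w_1-\gamma w_2\ge-K_2$. The positive constants $K_1,K_2$ do not depend on $\gamma,T,A,B$ or $C$.

Take $\Lambda>0$ such that all slopes of $\psi$ on $[-K_2,\infty)$ are at least $-\Lambda$ (any $\Lambda$ if $q=0$). Set $\gamma=p\lambda/(2\Lambda)$.

At the optimum, the right derivative of (1) in $w_2$ is non-negative. The first query contributes at most 0, because $s^{\rm f}$ is free. The second contributes at most $C\gamma\Lambda$. If $w_2\le t_0$, the fourth contributes at most $-Cp\lambda$, and so $0\le w_2-Cp\lambda/2$. In all cases,
$$w_2\ge\tau:=\min\{t_0,\ C_0p\lambda/2\}.$$

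Choose $T>K_1/(\gamma\tau)$. Then $w_1-\gamma w_2<0$, so the second query has value $V_0$. Choose $A\ge\max\{1,T|\ell_{(1,1)}(s^{\rm c})|\}$. Choose $B$ so that $B\tau$ times the smallest gap between a good and a bad entry of $s^{\rm f}$ exceeds $AK_1/T$.

Since $Aw_1\le AK_1/T$, every bad document that beats a good one under $s^{\rm f}$ also beats it in the first query. That query therefore has value at most $V(s^{\rm f})$. The last two queries contribute at most $2p$. This proves the bound on accuracy.

*The certificate.* Let
$$U(s)=\min\big\{\rho+(1-\rho)\min\{1,-\ell_{(1,1)}(s)/A\},\ -t\,\ell_c(s)\big\},$$
omitting the second argument in the case $s^{\rm c}=-z$. This function is symmetric and concave. It is positive only if $V\ge\rho$, by Fact 3.1. It exceeds $\rho$ only if $\ell_{(1,1)}<0$, which means $V=1$. Hence $U\le V$.

Take $w=(1,0)$ and $t$ large. On the four queries, $U$ is at least $1$, $\rho$, $-1$ and $0$ respectively. So $G\ge1-q+q\rho-3p$. □

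### 3.4 The main result

For $V_0\le\varepsilon<1$, define
$$i_\varepsilon=\min\{i:a(i)>\varepsilon\},\qquad M_\varepsilon=P-i_\varepsilon+1,\qquad J_\varepsilon=\min\{j:b(j)\le\varepsilon\}.$$
Let $c_\varepsilon=(J_\varepsilon,M_\varepsilon)$ and $\kappa_\varepsilon=\kappa(c_\varepsilon)$.

**Fact 3.5.** *For every criterion and $4V_0\le\varepsilon<1$,*
$$\tfrac12\,\varepsilon\,\kappa_{\varepsilon/4}\ \le\ \Psi(\varepsilon)\ \le\ \varepsilon\,\kappa_\varepsilon+V_0 .$$
*SVMcorner with corner $c_{\varepsilon/4}$ achieves the lower bound.*

*Proof.* By (3), $h(c_{\varepsilon/4})\le\varepsilon/2$. The lower bound follows from Fact 3.3.

For the upper bound, fix $L$ and write $c_\varepsilon=(J,M)$. Let the feasible pair $(i,j)$ attain $\kappa_\varepsilon$. Put
$$\alpha=j/J,\qquad\beta=(P-i)/M,\qquad\zeta=(1-\alpha-\beta)/3>0.$$
Define two score vectors.

- In $s'$, $j$ bad documents score 1, the other bad ones score 0, and all good ones score $\alpha+\zeta$.
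- In $s''$, all bad documents score 0, $i$ good ones score $\beta+\zeta$, and the other good ones score $\beta+\zeta-1$.

Then $\ell_{(J,1)}(s')=\ell_{(1,M)}(s'')=-\zeta$. By (3), both $\kappa(J,1)$ and $\kappa(1,M)$ exceed $\varepsilon$. If either vector is costly, Fact 3.4 with $q=1$ gives $\Gamma_L(\varepsilon)\le V_0$.

Otherwise $s'+s''$ is free. It has $j$ bad scores equal to 1, $i$ good scores equal to $1-\zeta$, the other bad scores equal to 0, and the other good scores equal to $-\zeta$. Its value is $v(i,j)=\kappa_\varepsilon$. Apply Fact 3.4 with $s^{\rm f}=s'+s''$, $s^{\rm c}=-z$ and $1-q=\varepsilon+\delta$, and let $\delta\to0$. □

The proof shows the source of the loss. A fixed surrogate must tolerate some very high bad scores, and it must tolerate some very low good scores. Convexity then makes it tolerate both together.

## 4. EVALUATION ON SPECIFIC CRITERIA

Our evaluation is analytical, and we report no experiments.

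### 4.1 Existing feature maps

Call a surrogate *strict* if every vector in which some bad document strictly outscores some good one is costly. The pairwise hinge and logistic losses are strict. So are the slacks of the maps in [1]:

- For $\phi_{\rm po}$, and for $\phi_{\rm dorm}$ with a strictly decreasing profile, the ranking $y$ that sorts such a vector $s$ has $\langle u_y,s\rangle>0$.
- For $\phi_{\rm mrr}$, use a ranking that begins with the misordered pair.

Sums and maxima of these slacks, as in SVMcombo [1], are strict too.

**Fact 4.1.** *Let $P\ge2$ and let $L$ be strict. Then $\Gamma_L(\varepsilon)=V_0$ for all $\varepsilon<a(P-1)$. Here $a(P-1)=1$ for MRR, and $a(P-1)\ge1-1/P$ for AUC, MAP and NDCG.*

*Proof.* Give the bad documents score 0, one good document score $-1$, and the others score 2. This vector is costly and has $\ell_{(1,2)}<0$. Apply Fact 3.4 with $q=1$ and $\rho=\kappa(1,2)=a(P-1)$. Finally, $a(P-1)\ge1-f_P(0)$. □

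### 4.2 MRR

**Fact 4.2.** *For MRR@$k$ and $0<\varepsilon<1$,*
$$\Psi(\varepsilon)=\max\Big\{\frac\varepsilon k,\ \max_{1\le J<k}\frac{(J+1)\varepsilon-1}{J^2}\Big\},$$
*and SVMcorner attains this value with a corner $(J,P)$.*

*Proof.* Put $h_J=1/(J+1)$ for $J<k$, and $h_k=0$. The claimed value is
$$\max_{1\le J\le k}\ \frac1J\cdot\frac{\varepsilon-h_J}{1-h_J}.$$
Since $\kappa(J,P)=1/J$ and $h(J,P)=h_J$, Fact 3.3 shows that it is attained.

Conversely, fix $L$. For $0\le j<k$, let $s^{(j)}$ have $j$ bad scores equal to 1, the other bad scores equal to 0, and all good scores equal to $(j+\frac12)/(j+1)$. Then $\ell_{(j+1,1)}(s^{(j)})<0$ and $V(s^{(j)})=\kappa(j+1,1)=1/(j+1)$.

If $s^{(0)}$ is costly, Fact 3.4 with $q=1$ gives $\Gamma_L(\varepsilon)=0$. Otherwise let $J$ be the least index for which $s^{(J)}$ is costly, and put $s^{\rm c}=s^{(J)}$. If there is none, put $J=k$ and $s^{\rm c}=-z$.

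Apply Fact 3.4 with $s^{\rm f}=s^{(J-1)}$ and $\rho=h_J$. If $\varepsilon<h_J$, take $q=1$, which gives guarantee 0. Otherwise let $1-q$ decrease to $(\varepsilon-h_J)/(1-h_J)$, which gives the $J$th term above. □

For $k=1$ we get $\Psi(\varepsilon)=\varepsilon$, as in classification. For $k\ge2$ and $\varepsilon\ge2/3$ we get $2\varepsilon-1$. As $\varepsilon\to0$ with $k\ge4/\varepsilon$, we get $(1+o(1))\varepsilon^2/4$.

### 4.3 AUC, MAP and NDCG at low accuracy

**Fact 4.3.** *Let $0<\varepsilon\le1/4$. With absolute implied constants:*

1. *For AUC with $P,N\ge4/\varepsilon$, $\Psi(\varepsilon)=\Theta(\varepsilon^2)$.*
2. *For MAP with $P\ge4/\varepsilon$ and $N\ge P/\varepsilon^3$, $\Psi(\varepsilon)=\Theta(\varepsilon^3)$.*
3. *For NDCG@$k$ with $P,N\ge k$ and $\varepsilon\ge K_0/\sqrt k$, where $K_0$ is a large absolute constant, $\Psi(\varepsilon)=\Theta(\varepsilon^2)$.*

*Proof.* By Fact 3.5 it suffices to estimate $\kappa_\delta$ for $\delta\in\{\varepsilon,\varepsilon/4\}$. Write $c_\delta=(J,M)$. Feasibility means
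$$j/J<(i-i_\delta+1)/M,\tag{5}$$
which implies $i\ge i_\delta$ and $j<J$.

*AUC.* Here $v(i,j)=(i/P)(1-j/N)$. Also $i_\delta-1=\lfloor\delta P\rfloor\ge\delta P/2$ and $N-J=\lfloor\delta N\rfloor\ge\delta N/2$. For a feasible pair with $\alpha=j/J$,
$$i/P\ge\alpha+(1-\alpha)\delta/2,\qquad 1-j/N\ge(1-\alpha)+\alpha\delta/2.$$
Both factors are at least $\delta/2$, and one is at least $1/2$. So $\delta/4\le\kappa_\delta\le a(i_\delta)\le2\delta$.

*MAP.* Here $V_0\le\varepsilon^3\le\delta/2$. For $i\ge1$,
$$\frac{i^2}{2P(i+j)}\le v(i,j)\le\frac{i^2}{P(i+j)}+V_0 .$$
Also $i/P\le a(i)\le i/P+V_0$ and $P/(2(P+j))\le b(j)\le P/(P+j)$. These give
$$\delta P/2\le i_\delta\le2\delta P,\qquad M\ge P/2,\qquad P/(4\delta)\le J\le P/\delta .$$
By (5), a feasible pair has $j\le2i/\delta$, so $v(i,j)\ge\delta^2/12$. The pair $i=2i_\delta$, $j=\lfloor Ji_\delta/M\rfloor$ is feasible and has $i+j\ge P/8$. Its value is at most $128\delta^2+V_0$. Hence $\kappa_\delta=\Theta(\delta^2)$.

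*NDCG.* We have $\sum_{t\le n}D(t)=\Theta(n/\log n)$ for $2\le n\le k$. So there are absolute constants $A_1,A_2>0$ such that any $n$ of the top $k$ ranks carry normalized weight between $A_1n/k$ and $A_2\max\{n,\sqrt k\}/k$. Take $K_0\ge4A_2$.

The inequalities $a(i_\delta)>\delta$ and $b(J-1)>\delta$ then force both $i_\delta$ and $k-J+1$ to exceed $\delta k/A_2$. A feasible pair puts $\min\{i,k-j\}>\delta k/A_2$ good documents in the top $k$. Thus
$$A_1\delta/A_2\le\kappa_\delta\le a(i_\delta)\le\delta+A_2/\sqrt k\le2\delta.\qquad\square$$

### 4.4 AUC and MAP at high accuracy

A constant factor in accuracy says little when $\varepsilon$ is near 1. In this regime we combine several corners.

**Fact 4.4.** *For AUC and MAP, with $0<\eta\le1/16$ and $N\ge P\ge1/\sqrt\eta$,*
$$\sqrt\eta/8\ \le\ 1-\Psi(1-\eta)\ \le\ O\big(\sqrt\eta\,\log^3(1/\eta)\big).$$

*Proof.* **Left inequality.** Fix $L$, and note that $V_0\le1/2$. Let $m=\lceil\sqrt\eta P\rceil\le P/2$. Let $s$ have all bad scores 0, $m$ good scores $-1$, and the other good scores $m+1$. Then $\ell_{(1,m+1)}(s)<0$. The number $\rho=\kappa(1,m+1)=a(P-m)=V(s)$ satisfies $\sqrt\eta/2\le1-\rho\le2\sqrt\eta$. Apply Fact 3.4 in one of three ways.

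- If $z$ is costly, take $s^{\rm c}=z$, corner $(1,1)$ and $q=1$. This gives $\Gamma_L(1-\eta)\le V_0$.
- If $s$ is free, take $s^{\rm f}=s$ and $q=0$. This gives $\Gamma_L(1-\eta)\le\rho$.
- Otherwise take $s^{\rm f}=z$, $s^{\rm c}=s$ and $q=\sqrt\eta/4$. Since $q(1-\rho)<\eta$, this gives $\Gamma_L(1-\eta)\le1-q/2$.

**Right inequality: the surrogate.** Put $N'=N$ for AUC and $N'=P$ for MAP. For $1\le j\le N'$ and $1\le m\le P$, call the cell $(j,m)$ *inverted* if the $j$th highest bad document is ahead of the $m$th lowest good one. Let $R(s)$ be the fraction of inverted cells. For AUC, $1-V=R$. For MAP, with $\tau=\sqrt\eta$,
$$1-V\le\tau+\frac1P\sum_r\min\Big\{\frac Pr,\frac1\tau\Big\}\min\Big\{1,\frac{j_r}P\Big\}\le\tau+\Big(1+\ln\frac1\tau\Big)R.\tag{6}$$
The first step charges $\tau$ for the terms with $r\le\tau P$. The second is Chebyshev's sum inequality, as the two factors are oppositely ordered.

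Let $K=\lceil\log_2(1/\sqrt\eta)\rceil$ and $\theta=2^{-K}$. Let $\mathcal C$ list the corners $(\lceil N'2^{-\alpha}\rceil,\lceil P2^{-\beta}\rceil)$ for integers $\alpha,\beta\ge0$ with $\alpha+\beta\le K$. Write $\omega(J,M)=JM/(N'P)$, which is at least $\theta$ on $\mathcal C$. We claim that
$$R(s)\le L'(s):=2\theta K+\sum_{c\in\mathcal C}\omega(c)\,(1+\ell_c(s))_+ .$$

To see this, group the cells into boxes $N'2^{-\alpha}\le j<N'2^{1-\alpha}$, $P2^{-\beta}\le m<P2^{1-\beta}$. Cells in boxes with $\alpha+\beta>K$ satisfy $jm<2\theta N'P$. They form a fraction at most $2\theta(1+\ln(1/(2\theta)))\le2\theta K$. Each other box holds a fraction at most $\omega(c)$, where $c$ is its corner. If it contains an inverted cell, then the cell $c$ is inverted, so $\ell_c\ge0$. This proves the claim.

Take $L=L'$ for AUC and $L=\tau+(1+\ln(1/\tau))L'$ for MAP. Then $1-L$ is a certificate.

**Right inequality: one scale for all corners.** Suppose $G\ge1-\eta$. Choose scores $s=s_w$ on which some certificate averages at least $1-2\eta$. Every corner $d=(J,M)$ with $J\le N'$ has $1-h(d)\ge\omega(d)/2$. So Fact 3.2 gives
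$$\mathbb E[g\,\ell_d]\ge0\quad\Longrightarrow\quad\omega(d)\,\mathbb Eg\le4\eta.\tag{7}$$
We will find $t>0$ such that
$$\omega(c)\,\mathbb E(1+t\ell_c)_+\le12\eta/\theta\quad\text{for all }c\in\mathcal C.\tag{8}$$
Then $\mathbb E\,L'(ts)=O(\sqrt\eta K^2)$, and (2) finishes the proof.

If no $\ell_c$ is ever positive, apply (7) to the indicator of $\ell_c=0$ and take $t$ large. Otherwise choose $t$ so that $\max_c\omega(c)\,\mathbb E(t\ell_c)_+=H:=8\eta/\theta$, and let $c_0$ attain the maximum.

Fix $c\in\mathcal C$ and put $\mu=\Pr(t\ell_c>-1)$. Let $d$ be the coordinatewise minimum of $c$ and $c_0$. Then
$$\ell_d\ge\max\{\ell_c,\ell_{c_0}\},\qquad\omega(d)\ge\omega(c)\,\omega(c_0).$$
Let $g=1$ where $\ell_{c_0}>0$. On the rest of $\{t\ell_c>-1\}$, give $g$ as much mass as possible up to $H/\omega(c_0)$. Let $g=0$ elsewhere.

The first part contributes at least $H/\omega(c_0)$ to $\mathbb E[g\,t\ell_d]$, and the second at least $-H/\omega(c_0)$. So (7) applies and gives
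$$\omega(d)\min\{\mu,\ H/\omega(c_0)\}\le4\eta.$$
Since $\omega(d)H/\omega(c_0)\ge\theta H=8\eta$, the minimum is $\mu$. Hence $\omega(c)\mu\le4\eta/\theta$. Finally, $\mathbb E(1+t\ell_c)_+\le\mu+\mathbb E(t\ell_c)_+$, which proves (8). □

### 4.5 When training returns $w=0$

For criteria with a cutoff, one map is best at the weaker goal of avoiding the zero model.

**Fact 4.5.** *For MRR@$k$ or NDCG@$k$ and any training set, the following are equivalent.*

1. *$w_C=0$ for every valid map with symmetric slack and every $C>0$.*
2. *$w_C=0$ for SVMcorner with corner $(k,P)$ and some $C>0$.*
3. *$\mathbb E\,\ell_{(k,P)}(s_w)\ge0$ for every $w$.*

*Proof.* Here $V_0=h(k,P)=0$ and $\kappa(k,P)>0$. Every slack equals 1 at $w=0$. Under condition 3, Fact 3.2 with $g=1$ shows that the average slack is never below 1, which gives condition 1. Condition 1 trivially implies condition 2.

If condition 3 fails at $w$, then by (4) the objective at $tw$, for small $t>0$, is $C+C\kappa(k,P)\,t\,\mathbb E\,\ell_{(k,P)}(s_w)+O(t^2)<C$. So condition 2 fails. □

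For one query, condition 3 is the sufficient condition that Adam *et al.* [9] found for TopPushK. Fact 4.5 shows that it defeats every symmetric map, and that no weaker condition does. It can hold on benign data.

**Fact 4.6.** *Fix $k$, the dimension and a unit vector $e$. Let $P=\lceil\sqrt N\rceil$ and $\mu=\sqrt{\ln N}$. Draw documents independently, good ones from $\mathcal N(\mu e,I)$ and bad ones from $\mathcal N(0,I)$. For each sufficiently large $N$, almost surely as the number of queries grows:*

- *Eventually, all valid maps with symmetric slack for MRR@$k$ or NDCG@$k$ return $w=0$ at every $C$.*
- *SVMauc [3], at any fixed $C$, converges to a positive multiple of $e$.*

*The expected MRR@$k$ and NDCG@$k$ of $e$ tend to 1 as $N\to\infty$.*

*Proof.* Let $m_N\sim\sqrt{2\ln N}$ be the expected mean of the $k$ largest of $N$ standard normal variables. The population mean of $\ell_{(k,P)}(s_w)$ is $m_N\|w\|-\mu\,w^\top e$. For large $N$ this is at least $m_N-\mu>0$ on the unit sphere. The uniform law of large numbers gives condition 3 of Fact 4.5.

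The slack of SVMauc is the average of $(1-2(s_g-s_b))_+$ over good–bad pairs. Its population objective is strongly convex, is invariant under orthogonal maps fixing $e$, and has slope $-2C\mu$ along $e$ at the origin. So its minimizer is a positive multiple of $e$. The empirical minimizers converge to it, by uniform convergence on bounded sets.

Under $e$, the $k$th highest good score is $(2+o(1))\sqrt{\ln N}$ and the highest bad score is $(\sqrt2+o(1))\sqrt{\ln N}$, in probability. So the top $k$ documents are all good with probability tending to 1. □

On these data, training for a different criterion provably beats training for the test criterion, an effect that [1] observed empirically.

## 5. CONCLUSION

Choosing a convex ranking loss before seeing the data has a price that classification does not have. We determined it exactly for MRR, and up to constant or logarithmic factors for AUC, MAP and NDCG in the ranges of Figure 1. A map with only two candidate violators per query is optimal for MRR, and optimal up to constants in the low-accuracy ranges.

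These results concern worst-case training accuracy. The hard instances use queries of very different magnitudes, and the limits do not apply to procedures that adapt the loss to the data. Graded relevance, queries with differing numbers of good and bad documents, and the logarithmic gap in Fact 4.4 remain open.
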